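\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\we}{\widetilde{\mathbf e}}
\newcommand{\tS}{\widetilde{\mathbf S}}
\newcommand{\tL}{\widetilde{\mathbf L}}
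\newcommand{\hS}{\widehat{\mathbf S}}
\newcommand{\hL}{\widehat{\mathbf L}}
\newcommand{\mB}{\mathcal B}
\newcommand{\mT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Topology Identification\\
under Spatially Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits a theorem of Veedu and Salapaka on linear dynamical
networks driven by spatially correlated noise. The theorem recovers the
topology from a convex sparse plus low-rank decomposition of the imaginary
part of the inverse power spectral density matrix (IPSDM). A short,
self-contained proof is given. Earlier proofs that the decomposition is exact
construct a dual certificate. Here, each competing decomposition is ruled out
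directly, by pairing it with one explicit matrix. The argument covers the
original hypothesis $\deg_{\max}\cdot\inc<1/12$, and needs only
$\deg_{\max}\cdot\inc^2<1/8$. The measure zero set of exceptions, which the
original proof sets aside, is described exactly and is shown to be
unavoidable.
\end{abstract}

\section{Introduction}

In power systems, neuroscience and finance, one often has to learn which
agents of a network interact by observing them, without intervening. When
the interactions are linear and the agents are driven by uncorrelated noise
sources, much of the answer is visible in the inverse power spectral density
matrix (IPSDM) of the observations. Its support lies in the moral graph
\cite{MS}, and in many physical networks phase information separates the true
edges from the spurious ones \cite{Talukdar}. Latent nodes add a low-rank term
to the IPSDM. In \cite{VDS}, this term is removed from the imaginary part by
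convex optimization.

Correlation between the noise sources is treated by Veedu and Salapaka
\cite{VS}, who represent it by latent parent nodes. Their reconstruction
theorem \cite[Section~6.4]{VS}, which solves the problem posed in that paper,
states that the convex program returns the topology if the maximum degree $d$
of the sparse term and the incoherence $\mu$ of the low-rank term satisfy
$d\mu<1/12$. The difficult step is the exactness of the convex program, and it
is imported from \cite{CSPW,VDS}.

Exactness under $d\mu<1/12$ is due to Chandrasekaran, Sanghavi, Parrilo and
Willsky \cite{CSPW}. Hsu, Kakade and Zhang \cite{HKZ} showed that it is enough
for $d\mu^2$ to be small. Chen, Jalali, Sanghavi and Caramanis
\cite[Theorem~3]{CJSC} obtained the same scaling by a simpler argument, based
on least squares. These proofs have three stages in common. First, the tangent
spaces of the sparse and the low-rank matrices are shown to meet only at zero.
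Next, a dual certificate is shown to imply unique optimality. Finally, the
certificate is obtained from a linear system that couples the two spaces, and
the solution of that system is estimated in two norms.

The contribution of this article is a proof that needs none of the three
stages. A certificate has to be a subgradient of both norms at once, and this
forces the coupled system. To rule out a single competitor, a subgradient of
the nuclear norm alone is enough, and it can be written down from the signs of
the competitor's error. The only tools are the singular value decomposition
(SVD) and elementary inequalities. One entrywise computation then gives the
reconstruction theorem. No result of \cite{VS,VDS,CSPW} is assumed.

Several ingredients are familiar. The form of the subgradients of the nuclear
norm is described by Watson \cite{Watson}. The entrywise bound on the
projection of a sparse matrix is, up to duality, that of \cite[Lemma~1]{HKZ},
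and the threshold $1/8$ also follows from the conditions in \cite{HKZ}.
Subgradients adapted to a perturbation are used, together with a certificate,
in \cite{CLMW}. Direct comparison with all feasible perturbations is the
method of null space conditions \cite{DH,RXH}, and of \cite{LMTZ} for another
convex program. A related $\ell_1$ estimate appears in \cite{GLM} for a
nonconvex program with random support. The cancellation of spurious edges by
phase comes from \cite{Talukdar,VDS}. What is new, to the author's knowledge,
is the certificate-free proof of Lemma~\ref{lem:decomp}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:ipsdm} relates
the IPSDM to the topology. Section~\ref{sec:decomp} contains the decomposition
lemma and the main theorem. Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\textit{Notations:} $\bM^T$ and $\bM^*$ are the transpose and the conjugate
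transpose; $\Im\{\bM\}$ is the entrywise imaginary part; $\|\bM\|_1$ is the
sum of the absolute entries, $\|\bM\|_*$ the sum of the singular values, and
$\|\bM\|$ the largest singular value; $\|\bv\|$ is the Euclidean norm; for
real matrices, $\ip{\bM}{\bM'}=\tr(\bM^T\bM')$; for skew-symmetric $\bM$,
$\supp(\bM)$ is the set of unordered pairs $\{i,j\}$ with $M_{ij}\ne0$.
Throughout, $z$ is a point of the unit circle.

\section{System model}\label{sec:model}

A linear dynamic influence model (LDIM) $(\bH,\be)$ on $n$ nodes is a system
\begin{equation}\label{eq:ldim}
\bx(z)=\bH(z)\bx(z)+\be(z).
\end{equation}
The entries of $\bH$ are real rational functions without poles on the unit
circle, and $H_{ii}=0$. All noise processes are zero mean and jointly wide
sense stationary, with rational spectra. The power spectral density matrix of
$\be$ is written $\Phi_{\be}$. Every LDIM below is well-posed and
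topologically detectable, that is, $\bI-\bH(z)$ is invertible and
$\Phi_{\be}(z)$ is positive definite for all $z$. Its topology is
\[
\mT:=\{\{i,j\}: H_{ij}\not\equiv0\text{ or }H_{ji}\not\equiv0\}.
\]

Spatial correlation is represented by $m$ latent nodes:
\begin{equation}\label{eq:latent}
\be=\we_o+\bF\we_h .
\end{equation}
Here $\bF$ is an $n\times m$ transfer matrix, $\we_o$ is uncorrelated with
$\we_h$, and $\Phi_{\we_o}$ is diagonal and invertible. Write
$\bD=\diag(D_1,\dots,D_n):=\Phi_{\we_o}^{-1}$, so that $D_i(z)>0$.

\begin{remark}\label{rem:Lq}
The reconstruction theorem of \cite{VS} assumes a representation
\eqref{eq:latent} from a class $\mathcal L_q(\bH,\be)$. In that class,
$\Phi_{\we_h}$ is diagonal and $m$ is the number of maximal cliques, of size
at least two, in the correlation graph of $\be$. Neither restriction is
imposed here.
\end{remark}

\begin{prob}
Determine $\mT$ from $\Phi_{\bx}$, when $\bH$, $\bF$ and the noise spectra are
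unknown.
\end{prob}

\section{IPSDM and the topology}\label{sec:ipsdm}

By \eqref{eq:ldim}, $\Phi_{\bx}^{-1}=(\bI-\bH)^*\Phi_{\be}^{-1}(\bI-\bH)$.
Split this matrix as $\bS+\bL$, where
\begin{equation}\label{eq:SL}
\bS:=(\bI-\bH)^*\bD(\bI-\bH),\qquad \bL:=\Phi_{\bx}^{-1}-\bS .
\end{equation}
These are the matrices $\bS$ and $\bL$ of \cite{VS}. Both are Hermitian, so
their imaginary parts are real and skew-symmetric. The rank of $\bL$ is at
most $m$, because
$\Phi_{\be}^{-1}-\bD=-\Phi_{\be}^{-1}\bF\Phi_{\we_h}\bF^*\bD$.

The next two conditions are Assumptions 3 and 4 of \cite{VS}, except that the
part of Assumption~3 concerning $\bF$ is dropped.

\begin{ass}\label{ass:imag}
For all $i,j,z$, the number $H_{ij}(z)$ is either zero or non-real.
\end{ass}

\begin{ass}\label{ass:phase}
For all $z$, the non-zero entries in any one row of $\bH(z)$ have a common
phase.
\end{ass}

\begin{definition}
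A point $z$ is \emph{regular} if $H_{ij}(z)\ne0$ whenever
$H_{ij}\not\equiv0$. All but finitely many points are regular. An edge
$\{i,j\}$ is \emph{two-way} if $H_{ij}\not\equiv0$ and $H_{ji}\not\equiv0$.
The set $\mB(z)$ of \emph{balanced} edges consists of the two-way edges with
\begin{equation}\label{eq:balanced}
D_i(z)\,\Im\{H_{ij}(z)\}=D_j(z)\,\Im\{H_{ji}(z)\}.
\end{equation}
\end{definition}

In \cite{VS}, the support of $\Im\{\bS\}$ is identified with $\mT$ ``almost
always''. The following lemma makes this precise.

\begin{lem}\label{lem:support}
Under Assumptions \ref{ass:imag} and \ref{ass:phase}, every regular $z$
satisfies
\[
\supp(\Im\{\bS(z)\})=\mT\setminus\mB(z).
\]
For fixed $\bH$ and regular $z$, the set $\mB(z)$ is empty almost always,
namely for all $(D_1(z),\dots,D_n(z))\in(0,\infty)^n$ outside finitely many
hyperplanes, one for each two-way edge.
\end{lem}
\noindent\textbf{Proof:} See Appendix~\ref{app:support}.\qed

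\section{Topology Reconstruction by Matrix Decomposition}\label{sec:decomp}

It remains to extract $\Im\{\bS(z)\}$ from the known matrix
$\Im\{\Phi_{\bx}^{-1}(z)\}$.

\subsection{The Convex Program}

For a real skew-symmetric $\bC$ and $t\in[0,1]$, the program used in \cite{VS}
is
\begin{equation}\label{eq:program}
\begin{split}
(\hS_t,\hL_t)={}&\arg\min_{\hS,\hL}\ t\|\hS\|_1+(1-t)\|\hL\|_*\\
&\text{subject to }\ \hS+\hL=\bC,\quad \hS^T=-\hS,\quad \hL^T=-\hL .
\end{split}
\end{equation}
Let $\deg_{\max}(\bM)$ be the largest number of non-zero entries in a row or a
column of $\bM$. Let $\inc(\bM)$ be the largest Euclidean norm of a column of
the orthogonal projector onto the range of $\bM$. Thus
$0\le\inc(\bM)\le1$.

\subsection{Sufficient Condition for Exact Decomposition}

\begin{lem}\label{lem:decomp}
Let $\bC=\tS+\tL$, with $\tS$ and $\tL$ real and skew-symmetric. Let
$\mu=\inc(\tL)$, and let $d>0$ be any real number with
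$d\ge\deg_{\max}(\tS)$. If
\begin{equation}\label{eq:range}
4\mu^2<\gamma<\frac1d-4\mu^2,
\end{equation}
then $(\tS,\tL)$ is the unique solution of \eqref{eq:program} for
$t=\gamma/(1+\gamma)$.
\end{lem}
\noindent\textbf{Proof:} See Appendix~\ref{app:decomp}.\qed

\medskip
The idea is as follows. Suppose that a competitor changes the non-zero entries
of $\tS$ by a total amount $a$, and the other entries by a total amount $b$.
Then the $\ell_1$ norm grows by at least $b-a$. One test matrix shows that the
nuclear norm grows by at least $a/d-4\mu^2(a+b)$. Condition \eqref{eq:range}
says that $a$ and $b$ both have positive coefficients in the weighted sum.

The two lemmas yield the main theorem.

\begin{thm}\label{thm:main}
Let $(\bH,\be)$ be an LDIM with a representation \eqref{eq:latent}, and let
Assumptions \ref{ass:imag} and \ref{ass:phase} hold. Let $z$ be a regular
point at which
$\deg_{\max}(\Im\{\bS(z)\})\,\inc(\Im\{\bL(z)\})<1/12$ or, more generally,
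\begin{equation}\label{eq:hyp}
\deg_{\max}(\Im\{\bS(z)\})\,\inc(\Im\{\bL(z)\})^2<\frac18 .
\end{equation}
Then, for all $t$ in a non-empty open subinterval of $(0,1)$, the program
\eqref{eq:program} with $\bC=\Im\{\Phi_{\bx}^{-1}(z)\}$ has the unique
solution $(\Im\{\bS(z)\},\Im\{\bL(z)\})$, and
\[
\supp(\hS_t)=\mT\setminus\mB(z).
\]
In particular, $\supp(\hS_t)=\mT$ almost always, in the sense of
Lemma~\ref{lem:support}, and always if the network has no two-way edge.
\end{thm}
\noindent\textbf{Proof:} See Appendix~\ref{app:main}.\qed

\begin{remark}
By Remark~\ref{rem:Lq}, Theorem~\ref{thm:main} contains the reconstruction
theorem of \cite{VS}. There, the words ``almost always'' occur in the lemma
from which the theorem is deduced, and are not repeated in the theorem.
Section~\ref{sec:balanced} shows that the statement is false without them.
\end{remark}

\begin{remark}
The theorem in \cite{VS} asks only for some frequency. On the unit circle,
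$\overline{H_{ij}(z)}=H_{ij}(1/z)$, so both sides of \eqref{eq:balanced} are
rational in $z$. A two-way edge is therefore balanced either everywhere or at
finitely many points. Unless some edge is balanced everywhere, $\mT$ is
recovered at every $z$ satisfying \eqref{eq:hyp}, with finitely many
exceptions. Some points must be excluded, since $\bC=\mathbf 0$ at $z=\pm1$.
\end{remark}

\begin{remark}
If $d\mu^2<1/8$, then $t=1/(1+2d)$ is a valid penalty. When
$d=\deg_{\max}(\tS)\ge1$ and $d\mu<1/12$, the interval \eqref{eq:range}
contains the interval $\bigl(2\mu/(1-8d\mu),\,1/d-6\mu\bigr)$ of
\cite[Corollary~3]{CSPW}. The longer analysis in \cite{HKZ} permits somewhat
smaller $\gamma$ than \eqref{eq:range}, and also treats perturbed data.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A balanced edge}\label{sec:balanced}

Let $n=2$, $m=1$ and $h(z)=z-z^{-1}$. Take
\[
\bH=\begin{bmatrix}0&h\\h&0\end{bmatrix},\qquad
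\bF=\begin{bmatrix}h\\h\end{bmatrix},
\]
and let $\we_o,\we_h$ consist of uncorrelated white noises of unit variance.
On the unit circle, $h$ is purely imaginary. Hence
$\det(\bI-\bH)=1+|h|^2>0$, and Assumptions \ref{ass:imag} and \ref{ass:phase}
hold, even with the entries of $\bF$ included. The matrix
$\Phi_{\be}=\bI+\bF\bF^*$ is positive definite and non-diagonal, and the
representation belongs to $\mathcal L_q(\bH,\be)$.

The Hermitian matrices $\bS$ and $\Phi_{\bx}^{-1}$ are unchanged when the two
nodes are exchanged, so they are real. At every $z$, therefore,
$\deg_{\max}(\Im\{\bS\})=0$ and $\bC=\mathbf 0$. The $1/12$ condition holds,
but $\hS_t=\mathbf 0$ for all $t\in[0,1]$, and the edge $\{1,2\}$ is missed.

\subsection{Latent nodes and maximal cliques}

Theorem~\ref{thm:main} does not use the correspondence between latent nodes
and maximal cliques in \cite[Section~4]{VS}. This is useful, because the
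correspondence can fail for noise of the form \eqref{eq:latent}. Take five
nodes and three latent nodes with children $\{1,2\}$, $\{1,3,4\}$ and
$\{2,3,5\}$, with unit weights and uncorrelated white sources. The correlation
graph has exactly three maximal cliques, $\{1,2,3\}$, $\{1,3,4\}$ and
$\{2,3,5\}$. The first is not the set of children of any latent node.

\section{Conclusion}\label{sec:conclusion}

The reconstruction theorem for LDIMs with spatially correlated noise was
proved from first principles. Exactness of the convex program was obtained
from one explicit test matrix, in place of a dual certificate. The topology
was then read from a formula for the entries of $\Im\{\bS\}$, which also
identifies the edges that can be missed.

\appendix

\section{Proof of Lemma \ref{lem:support}}\label{app:support}

All quantities are evaluated at $z$. The diagonal of $\bS$ is real. For
$i\ne j$, \eqref{eq:SL} gives
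\[
S_{ij}=-D_iH_{ij}-D_j\overline{H_{ji}}+\sum_k D_k\overline{H_{ki}}H_{kj}.
\]
Each term of the sum is real by Assumption~\ref{ass:phase}. Hence
\[
\Im\{S_{ij}\}=D_j\,\Im\{H_{ji}\}-D_i\,\Im\{H_{ij}\}.
\]
By Assumption~\ref{ass:imag} and regularity, $\Im\{H_{ij}\}\ne0$ exactly when
$H_{ij}\not\equiv0$. So the right side is zero if $\{i,j\}\notin\mT$, and it
is non-zero if $\{i,j\}$ is an edge that is not two-way. For a two-way edge,
it is a non-zero linear form in $(D_1,\dots,D_n)$, which vanishes exactly on
the hyperplane \eqref{eq:balanced}.\qed

\section{Proof of Lemma \ref{lem:decomp}}\label{app:decomp}

Let $\tL=\bU\Sigma\bV^T$ be a compact SVD, with empty factors if
$\tL=\mathbf 0$. By skew-symmetry, the row and column spaces of $\tL$ agree,
so $\bP:=\bU\bU^T=\bV\bV^T$. Put $\bQ:=\bI-\bP$.

Any other feasible pair has the form $(\tS-\Delta,\tL+\Delta)$ with
$\Delta\ne\mathbf 0$. Let $a$ be the sum of $|\Delta_{ij}|$ over the positions
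where $\widetilde S_{ij}\ne0$, and let $b$ be the sum over the other
positions. By the triangle inequality,
\begin{equation}\label{eq:l1}
\|\tS-\Delta\|_1-\|\tS\|_1\ge b-a .
\end{equation}

Set $K_{ij}:=\sign(\Delta_{ij})/d$ where $\widetilde S_{ij}\ne0$, and
$K_{ij}:=0$ elsewhere. Then $\ip{\bK}{\Delta}=a/d$, and every row and column
of $\bK$ has absolute sum at most $1$. It follows that $\|\bK\|\le1$, since
$|\bu^T\bK\bv|\le\sum_{i,j}|K_{ij}|(u_i^2+v_j^2)/2\le1$ for unit vectors
$\bu,\bv$. The test matrix is
\[
\bW:=\bU\bV^T+\bQ\bK\bQ .
\]

First, $\|\bW\|\le1$, because
$\|\bW\bv\|^2=\|\bP\bv\|^2+\|\bQ\bK\bQ\bv\|^2
\le\|\bP\bv\|^2+\|\bQ\bv\|^2=\|\bv\|^2$.
So every $\bM$, with SVD $\sum_k\sigma_k\bu_k\bv_k^T$, satisfies
$\ip{\bW}{\bM}=\sum_k\sigma_k\bu_k^T\bW\bv_k\le\|\bM\|_*$. Also
$\ip{\bW}{\tL}=\tr\Sigma=\|\tL\|_*$, because $\bQ\tL=\mathbf 0$. Taking
$\bM=\tL+\Delta$ gives
\begin{equation}\label{eq:nuc}
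\|\tL+\Delta\|_*-\|\tL\|_*\ge\ip{\bW}{\Delta}.
\end{equation}

Second, $\bW$ is entrywise close to $\bK$. Indeed,
\[
\bW-\bK=\bP(\bU\bV^T+\bK)\bP-\bP\bK-\bK\bP .
\]
The columns of the symmetric matrix $\bP$ have norm at most $\mu$, so
$|(\bP\bM\bP)_{ij}|\le\mu^2\|\bM\|$ for every $\bM$. This bounds the entries
of the first term by $2\mu^2$ in absolute value. With $\bM=\bI$, it gives
$|P_{ij}|\le\mu^2$. The absolute column and row sums of $\bK$ then bound the
entries of $\bP\bK$ and of $\bK\bP$ by $\mu^2$. Thus
$|W_{ij}-K_{ij}|\le4\mu^2$, and
\begin{equation}\label{eq:close}
\ip{\bW}{\Delta}\ge\frac ad-4\mu^2(a+b).
\end{equation}

The objective in \eqref{eq:program} is a positive multiple of
$\gamma\|\hS\|_1+\|\hL\|_*$. By \eqref{eq:l1}--\eqref{eq:close}, passing from
$(\tS,\tL)$ to $(\tS-\Delta,\tL+\Delta)$ increases this quantity by at least
\[
\Bigl(\frac1d-4\mu^2-\gamma\Bigr)a+\bigl(\gamma-4\mu^2\bigr)b .
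\]
This is positive, by \eqref{eq:range} and $a+b>0$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\tS=\Im\{\bS(z)\}$, $\tL=\Im\{\bL(z)\}$ and $\mu=\inc(\tL)$, so that
$\bC=\tS+\tL$. Since $\mu\le1$, the $1/12$ condition implies \eqref{eq:hyp}.
Take $d=\deg_{\max}(\tS)$ if $\tS\ne\mathbf 0$, and $d=1/9$ otherwise. Then
$d\mu^2<1/8$, so the open interval \eqref{eq:range} contains $1/(2d)$. For
$\gamma$ in this interval and $t=\gamma/(1+\gamma)$, Lemma~\ref{lem:decomp}
shows that $(\tS,\tL)$ is the unique solution of \eqref{eq:program}.
Lemma~\ref{lem:support} gives the assertions about its support.\qed

\end{document}
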